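# A Short Proof of the Equivalence Theorem for Uncommon Belief in Rationality

Claude

*Autonomous unpublished manuscript*

## Abstract

Shi and Naumov represent higher-order beliefs in rationality by finite labelled graphs. They prove that, under iterated elimination of strictly dominated strategies, two nodes retain the same strategies in every finite game if and only if they have the same belief hierarchy. We give a short proof of this theorem through a single game whose strategies are, apart from two per agent, the nodes of the graphs being compared. Their results on graph equivalence and on the unique minimal graph then follow with little further work.

## 1 Introduction

Rationalisability (Bernheim 1984; Pearce 1984) describes what agents may do when they are rational and this fact is commonly believed. Shi and Naumov (2025) drop that assumption. They describe ***rationality and beliefs in rationality (RBR)*** by a finite directed graph whose nodes are labelled with agents. A path with labels $(a,b,c)$ says that $a$ takes $b$ to believe that $c$ is rational. The label sequences of the paths leaving a node make up its *belief hierarchy*. Given a game, each node repeatedly discards the strategies that are dominated in view of what its successors retain. The main theorem of Shi and Naumov, their Theorem 2, says that two nodes end up with the same strategies in every finite game precisely when their hierarchies coincide.

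The original proof, the only one known to us, works level by level. It truncates the hierarchies at a depth $k$ at which they differ, and builds a game with a strategy for every possible belief sequence of length at most $k$. With three or more agents, the size of this game is exponential in $k$. The proof then calculates the outcome of each round of elimination in terms of truncated hierarchies. The converse direction has its own series of lemmas on truncation.

We let the graph serve as the game. An agent chooses a node as her *role*, and she wins if the other agents choose the roles that this node assigns to them. Playing one's own role is never eliminated. Moreover, a role can survive at a node only if the role's successors survive at that node's successors. These two observations let us copy paths from one node to another. No truncation, choice of depth, or calculation of intermediate rounds is needed.

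Several ingredients come from earlier work. From the game of Shi and Naumov, we keep the device of rewarding a correct prediction and letting an outside option dominate hopeless predictions. For Bayesian types, Ely and Pęski (2006) characterise equal behaviour in all games by suitable hierarchies. Separating types by making agents report their beliefs is a familiar method in that literature (Dekel, Fudenberg, and Morris 2006; Bergemann, Morris, and Takahashi 2017), and Perea and Kets (2016) compare types without unfolding their hierarchies. Our two tools are standard: iterated elimination yields a greatest fixed point (Tarski 1955; Pearce 1984; Apt 2007), and paths can be compared by simulations (Milner 1971). We prove what we need of both.

**Contribution and Outline** The contribution is the role game and the proof that it yields. Section 2 shows the game on an example, and Section 3 fixes the definitions. Section 4 states the theorem together with a stronger, one-sided version. Section 5 recovers the minimisation results. All proofs are in the appendix, where Sections A–C contain the whole proof of the main theorem. No result of Shi and Naumov is assumed.

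## 2 Roles and Rationalisation

Consider agents $a,b$ and two graphs. In the first, a node $p$ labelled $a$ and a node $q$ labelled $b$ point to each other, so rationality is commonly believed. In the second, a node $r$ labelled $a$ points to a node $t$ labelled $b$, which points nowhere. Thus, $t$ regards $a$ as irrational. We write $*_a$ for the role of an irrational $a$, and likewise $*_b$.

Agent $a$ may play one of the roles $p,r,*_a$, and agent $b$ one of $q,t,*_b$. Role $p$ earns $1$ against $q$, role $q$ against $p$, role $r$ against $t$, and role $t$ against $*_a$. In all other cases a role earns $0$. Each agent may also pass, which always earns $1$.

| node | start | 1st | 2nd | 3rd | 4th |
|---|---|---|---|---|---|
| $p$ | $p,r,*_a$ | $p,r$ | $p,r$ | $p$ | $p$ |
| $q$ | $q,t,*_b$ | $q,t$ | $q$ | $q$ | $q$ |
| $r$ | $p,r,*_a$ | $p,r$ | $p,r$ | $p,r$ | $p,r$ |
| $t$ | $q,t,*_b$ | $q,t$ | $q,t$ | $q,t$ | $q,t$ |

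*Table 1: The roles retained after each round. Passing is always retained.*

Every node first discards the irrational role, which never wins. Node $q$ then discards role $t$, because it no longer expects $*_a$. This makes node $p$ discard role $r$. Node $r$ keeps its own role, so the game separates $p$ from $r$. Note also that role $p$ survives at node $r$. We will see that this is because every belief of $r$ is a belief of $p$.

## 3 Terminologies and Solution Concept

The notions in this section are those of Shi and Naumov (2025), with added notation for irrational agents. Fix a nonempty set $\mathcal A$ of agents.

**Definition 1.** A ***game*** gives each agent $a$ a nonempty finite set $\Delta_a$ of strategies and a partial order $\preceq_a$ on the set $\prod_{b\in\mathcal A}\Delta_b$ of outcomes.

Only the strict part $\prec_a$ will matter. A utility function $u_a$ specifies it by $\boldsymbol s\prec_a\boldsymbol s'$ if and only if $u_a(\boldsymbol s)<u_a(\boldsymbol s')$.

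**Definition 2.** A ***scene*** of agent $a$ is a product $\Theta=\prod_{b\ne a}\Theta^b$ of nonempty sets $\Theta^b\subseteq\Delta_b$. Strategy $s'_a$ ***dominates*** $s_a$ in $\Theta$ if $(\boldsymbol s_{-a},s_a)\prec_a(\boldsymbol s_{-a},s'_a)$ for all $\boldsymbol s_{-a}\in\Theta$. The ***rational response*** $\Re_a(\Theta)$ is the set of strategies in $\Delta_a$ that no strategy in $\Delta_a$ dominates in $\Theta$.

Dominance is a strict partial order on a finite set, so $\Re_a(\Theta)$ is nonempty. Dominance also persists when a scene shrinks, so

$$\Theta\subseteq\Theta'\quad\text{implies}\quad\Re_a(\Theta)\subseteq\Re_a(\Theta').\tag{1}$$

**Definition 3.** A ***frame*** is a finite directed graph $(N,E)$ with a labelling $\ell:N\to\mathcal A$ such that the successors of each node $n$ have pairwise distinct labels, all different from $\ell_n$. An ***RBR graph*** is a frame in which some agents $a$ are given a *designated* node $\pi_a$ labelled $a$, so that every node is reachable from a designated one.

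For each agent $a$, we introduce a symbol $*_a$ labelled $a$, called a ***blank***. A ***role*** is a node or a blank. For a node $n$ and an agent $b\ne\ell_n$, let $n\cdot b$ be the successor of $n$ labelled $b$, or $*_b$ if there is none. Similarly, put $\pi_a:=*_a$ if $a$ has no designated node.

**Definition 4.** The ***belief hierarchy*** $\Psi_n$ of a node $n$ is the set of sequences $(\ell_{n_1},\dots,\ell_{n_k})$ over all paths $(n_1,\dots,n_k)$ in $(N,E)$ with $k\ge1$ and $n_1=n$. Paths may repeat nodes. For a blank $x$, put $\Psi_x:=\varnothing$.

The hierarchy of a node $n$ has exactly one sequence of length one, namely $(\ell_n)$. It is therefore nonempty and determines the label.

**Definition 5.** A ***solution*** $S$ of a game on a frame assigns a nonempty set $S_x\subseteq\Delta_{\ell_x}$ to each role $x$. Its ***rationalisation*** is the solution

$$\mathbb R(S)_x:=\begin{cases}\Re_{\ell_x}\big(\prod_{b\ne\ell_x}S_{x\cdot b}\big),&\text{if $x$ is a node;}\\[2pt] \Delta_{\ell_x},&\text{if $x$ is a blank.}\end{cases}\tag{2}$$

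We write $T\subseteq S$ if $T_x\subseteq S_x$ for all roles $x$. Elimination starts at the largest solution, $S^\Delta_x:=\Delta_{\ell_x}$. Blanks keep their whole strategy sets throughout, so on nodes the iterates $\mathbb R^i(S^\Delta)$ are exactly those of Shi and Naumov.

**Theorem 1.** *The sequence $\mathbb R^i(S^\Delta)$ is eventually constant. Its final value $\mathbb S$ satisfies $\mathbb R(\mathbb S)=\mathbb S$ and contains every solution $T$ with $T\subseteq\mathbb R(T)$.*

This is the usual fixed-point property of a monotone operator (Appendix B). We call $\mathbb S$ the ***rational solution*** and write $\mathbb S(G)$ to indicate the game. The family $\{\mathbb S(G)_{\pi_a}\}_{a\in\mathcal A}$ is the ***doxastic rationalisability*** of $G$ on an RBR graph.

## 4 Equivalence in RBR Graphs

To compare two RBR graphs, we work in the disjoint union of their frames, with one common set of blanks. This changes no hierarchy and no set $\mathbb S(G)_x$, because Definition 4 and statement (2) only follow outgoing edges.

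**Definition 6.** Nodes $n$ and $n'$ are ***doxastically equivalent*** when $\mathbb S(G)_n=\mathbb S(G)_{n'}$ for all games $G$.

**Theorem 2** (Shi and Naumov 2025). *Two nodes $n,n'$, of the same RBR graph or of different ones, are doxastically equivalent exactly when $\Psi_n=\Psi_{n'}$.*

The proof uses the game illustrated in Section 2.

**Definition 7.** In the ***role game*** $G^\circ$ of a frame, the strategies of agent $a$ are the roles labelled $a$ and an extra strategy $\bot_a$ ("pass"). Her utility is

$$u_a(\boldsymbol s):=\begin{cases}1,&\text{if } s_a=\bot_a;\\ 1,&\text{if $s_a$ is a node and $s_b=s_a\cdot b$ for all } b\ne a;\\ 0,&\text{otherwise.}\end{cases}$$

For roles $x$ and $y$, write $x\sqsubseteq y$ if $\ell_x=\ell_y$ and $\Psi_x\subseteq\Psi_y$. Theorem 2 is the symmetric case of the next result, which says that believing more is the same as retaining less.

**Theorem 3.** *For any roles $x,y$ of a frame with role game $G^\circ$, the following are equivalent:*

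1. *$x\sqsubseteq y$;*
2. *$\mathbb S(G)_y\subseteq\mathbb S(G)_x$ for all games $G$;*
3. *$y\in\mathbb S(G^\circ)_x$.*

Item 1 implies item 2 by monotonicity. Item 2 implies item 3 because role $y$ survives at $y$. Item 3 implies item 1 because survival passes to successors, so that paths from $x$ can be copied from $y$. The formal proof is in Appendix C.

**Definition 8.** Two RBR graphs are ***equivalent*** when every game has the same doxastic rationalisability on both.

Since Theorem 3 covers blanks, irrational agents need no separate treatment. We obtain Theorem 3 and Corollary 1 of Shi and Naumov in the following form.

**Corollary 1.** *RBR graphs with designations $\pi$ and $\pi'$ are equivalent if and only if $\Psi_{\pi_a}=\Psi_{\pi'_a}$ for every agent $a$. This equality holds exactly when $\pi_a$ and $\pi'_a$ are both blank or are doxastically equivalent nodes.*

## 5 Minimisation of RBR Graphs

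Given Corollary 1, minimisation follows the classical pattern for automata (Moore 1956; Nerode 1958). Call an RBR graph ***canonical*** if no two of its nodes share a hierarchy. Put $[n]:=\Psi_n$ for a node $n$, and $[x]:=x$ for a blank $x$.

**Definition 9.** The ***quotient*** $[B]$ of an RBR graph $B=(N,E,\ell,\pi)$ has the nodes $[n]$ for $n\in N$ and the edges $([n],[m])$ for $(n,m)\in E$. Node $[n]$ is labelled $\ell_n$, and agent $a$ is assigned $[\pi_a]$.

**Theorem 4** (Shi and Naumov 2025). *The quotient $[B]$ is a canonical RBR graph equivalent to $B$. Any RBR graph $B'$ equivalent to $B$ has at least as many nodes as $[B]$. The numbers are equal exactly when $B'$ is canonical, and then $B'$ is isomorphic to $[B]$.*

Here an isomorphism must respect edges, labels, and designations. Shi and Naumov compute the minimal graph by the following partition refinement.

> **Algorithm 1.**
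> 1. Partition $N$ into blocks according to the labels.
> 2. Split all blocks simultaneously, keeping two nodes of a block together exactly when their edges lead into the same set of current blocks. Repeat until no block splits.
> 3. Contract each block to a node, carrying over edges, labels, and designations.

**Theorem 5.** *Algorithm 1 returns a graph isomorphic to $[B]$. If $\mathcal A$ is finite, $N$ is nonempty, and the edges are given as a table of the values $n\cdot b$, then it can be run in $O(|\mathcal A|\cdot|N|^2)$ steps on a unit-cost random-access machine.*

Both theorems are proved in Appendix D. The original time bound has a further factor $\log|N|$, which disappears merely by using a different sorting routine.

## 6 Concluding Discussion

The proof of Theorem 3 uses three properties of rational responses: they are nonempty, they satisfy (1), and in the role game they consist of the strategies that can earn $1$ in the given scene. For finitely many agents and games given by utilities, these properties still hold if mixed strategies are allowed to dominate. They also hold if $\Re_a(\Theta)$ is the set of best responses to probability distributions on $\Theta$. Indeed, a strategy that earns $1$ against some profile is a best response to it, and any other strategy is beaten by passing throughout the scene. The same proof therefore covers these two notions of rationality, an extension of the kind that Shi and Naumov anticipated.

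## References

Apt, K. R. 2007. The many faces of rationalizability. *The B.E. Journal of Theoretical Economics*, 7(1): Article 18.

Bergemann, D.; Morris, S.; and Takahashi, S. 2017. Interdependent preferences and strategic distinguishability. *Journal of Economic Theory*, 168: 329–371.

Bernheim, B. D. 1984. Rationalizable strategic behavior. *Econometrica*, 52(4): 1007–1028.

Dekel, E.; Fudenberg, D.; and Morris, S. 2006. Topologies on types. *Theoretical Economics*, 1(3): 275–309.

Ely, J. C.; and Pęski, M. 2006. Hierarchies of belief and interim rationalizability. *Theoretical Economics*, 1(1): 19–65.

Milner, R. 1971. An algebraic definition of simulation between programs. In *Proceedings of the 2nd International Joint Conference on Artificial Intelligence*, 481–489.

Moore, E. F. 1956. Gedanken-experiments on sequential machines. In *Automata Studies*, 129–153. Princeton University Press.

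Nerode, A. 1958. Linear automaton transformations. *Proceedings of the American Mathematical Society*, 9(4): 541–544.

Pearce, D. G. 1984. Rationalizable strategic behavior and the problem of perfection. *Econometrica*, 52(4): 1029–1050.

Perea, A.; and Kets, W. 2016. When do types induce the same belief hierarchy? *Games*, 7(4): 28.

Shi, Q.; and Naumov, P. 2025. Uncommon belief in rationality. *Proceedings of the AAAI Conference on Artificial Intelligence*, 39(13): 14120–14128. Version with proofs: arXiv:2412.09407.

Tarski, A. 1955. A lattice-theoretical fixpoint theorem and its applications. *Pacific Journal of Mathematics*, 5(2): 285–309.

---

# Technical Appendix

## A Simulations

**Definition 10.** A relation $Z$ on the roles of a frame is a ***simulation*** if, whenever $xZy$,

- $\ell_x=\ell_y$, and
- if $x$ is a node, then $y$ is a node and $(x\cdot b)\,Z\,(y\cdot b)$ for all $b\ne\ell_x$.

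**Lemma 1.** *The relation $\sqsubseteq$ is a simulation and contains every simulation.*

*Proof.* Let $x\sqsubseteq y$, where $x$ is a node. Then $\Psi_y\ne\varnothing$, so $y$ is a node. For any node $n$ and any $b\ne\ell_n$, the set $\Psi_{n\cdot b}$ is obtained by taking the sequences in $\Psi_n$ with second entry $b$ and deleting their first entry. Hence, $x\cdot b\sqsubseteq y\cdot b$.

Now let $Z$ be a simulation with $xZy$. If $x$ is a blank, then $x\sqsubseteq y$ trivially. Otherwise, both are nodes. By Definition 10, each successor of $x$ is $Z$-related to a successor of $y$ with the same label. Repeating this step turns any path from $x$ into a path from $y$ with the same labels. Hence, $x\sqsubseteq y$. $\square$

## B Rational Solution and Theorem 1

*Proof of Theorem 1.* By (1), the operator $\mathbb R$ preserves inclusion. Since $\mathbb R(S^\Delta)\subseteq S^\Delta$, the iterates decrease. They change only at the finitely many nodes, where the sets are finite, so they reach a fixed point $\mathbb S$.

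Suppose $T\subseteq\mathbb R(T)$. We have $T\subseteq S^\Delta$, and $T\subseteq\mathbb R^i(S^\Delta)$ implies $T\subseteq\mathbb R(T)\subseteq\mathbb R^{i+1}(S^\Delta)$. Hence, $T\subseteq\mathbb S$. $\square$

## C Equivalence Between Nodes and Between Graphs

**Lemma 2.** *In the role game, a role $y$ labelled $a$ belongs to $\Re_a(\Theta)$ if and only if $y$ is a node and $y\cdot b\in\Theta^b$ for all $b\ne a$.*

*Proof.* If the condition holds, then $y$ earns the highest utility, $1$, against the profile $(y\cdot b)_{b\ne a}\in\Theta$, so it is undominated. Otherwise, $y$ earns $0$ throughout $\Theta$ and $\bot_a$ dominates it. $\square$

*Proof of Theorem 3.*

$(1\Rightarrow2)$. Fix a game, and define the solution $T_x:=\bigcup_{y\sqsupseteq x}\mathbb S_y$. Let $x\sqsubseteq y$, where $x$ is a node. By Lemma 1, $y$ is a node and $\mathbb S_{y\cdot b}\subseteq T_{x\cdot b}$ for all $b\ne\ell_x$. Thus, $\mathbb S_y=\mathbb R(\mathbb S)_y\subseteq\mathbb R(T)_x$ by (1) and (2). This gives $T\subseteq\mathbb R(T)$, since the inclusion at blanks is automatic. By Theorem 1, $T\subseteq\mathbb S$, as required.

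$(2\Rightarrow3)$. In the role game, the solution $T_z:=\{z\}$ satisfies $T\subseteq\mathbb R(T)$ by Lemma 2 and (2). Hence, $y\in\mathbb S(G^\circ)_y\subseteq\mathbb S(G^\circ)_x$ by Theorem 1 and item 2.

$(3\Rightarrow1)$. Let $xZy$ mean that the role $y$ belongs to $\mathbb S(G^\circ)_x$. In that case $y\in\Delta_{\ell_x}$, so $\ell_x=\ell_y$. If $x$ is a node, then the fixed-point equation gives

$$y\in\Re_{\ell_x}\Big(\prod_{b\ne\ell_x}\mathbb S(G^\circ)_{x\cdot b}\Big).$$

By Lemma 2, $y$ is then a node and $(x\cdot b)\,Z\,(y\cdot b)$ for all $b\ne\ell_x$. Thus, $Z$ is a simulation, and it is contained in $\sqsubseteq$ by Lemma 1. $\square$

*Proof of Theorem 2.* The hierarchy of a node determines its label. So $\Psi_n=\Psi_{n'}$ holds exactly when $n\sqsubseteq n'$ and $n'\sqsubseteq n$. Apply the equivalence of items 1 and 2 of Theorem 3 to both pairs. $\square$

*Proof of Corollary 1.* The roles $\pi_a$ and $\pi'_a$ are both labelled $a$. By Theorem 3, they retain the same strategies in all games exactly when their hierarchies agree. The second assertion follows from Theorem 2, as a role has the empty hierarchy exactly when it is a blank. $\square$

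## D Minimisation of RBR Graphs

For any roles, $[x]=[y]$ holds exactly when $x\sqsubseteq y$ and $y\sqsubseteq x$. Thus, by Lemma 1, any nodes $n,m$ satisfy

$$[n]=[m]\quad\text{implies}\quad \ell_n=\ell_m\ \text{ and }\ [n\cdot b]=[m\cdot b]\text{ for all }b\ne\ell_n.\tag{3}$$

*Proof of Theorem 4.* By (3), the labels of $[B]$ are well defined, each node has at most one successor with a given label, and $[n]\cdot b=[n\cdot b]$. The other requirements of Definition 3 are inherited from $B$. On the union of $B$ and $[B]$, the pairs $(x,[x])$, for roles $x$ of $B$, therefore form a simulation, and so do the reversed pairs. By Lemma 1, $\Psi_{[x]}=\Psi_x$. Hence, $[B]$ is canonical and, by Corollary 1, equivalent to $B$.

Let $B'$ be equivalent to $B$. By Corollary 1, $[\pi_a]=[\pi'_a]$ for every $a$. If a node of one graph shares its hierarchy with a node of the other, then by (3) so does each of its successors. All nodes are reachable from designated ones, so $[B]$ and $[B']$ have the same nodes. They also have the same designations and, by (3), the same labels and edges. Thus, $[B']=[B]$.

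It follows that $n\mapsto[n]$ maps the nodes of $B'$ onto those of $[B]$, which proves the inequality. Equality holds exactly when this map is injective, that is, when $B'$ is canonical. In that case the map is an isomorphism by Definition 9. $\square$

*Proof of Theorem 5.* Regard each blank as a block of its own. All members of a block have the same label. So step 2 keeps nodes $n,m$ of a block together exactly when $n\cdot b$ and $m\cdot b$ share a block for every $b\ne\ell_n$. By (3) and induction on the rounds, roles with $[x]=[y]$ are never separated. When no block splits, sharing a block is a symmetric simulation, so it implies $[x]=[y]$ by Lemma 1. The final blocks of nodes are therefore the classes of equal hierarchy, and step 3 returns a copy of $[B]$.

Every round but the last increases the number of blocks, so there are at most $|N|$ rounds. To perform one, number the blocks of nodes consecutively from $1$ and give blanks the number $0$. Attach to each node $n$ its block number, followed by those of the roles $n\cdot b$ for $b\ne\ell_n$, in a fixed order of the agents. Two nodes stay together exactly when their lists agree. The lists have length $|\mathcal A|$ and entries in $\{0,\dots,|N|\}$, so radix sort groups them in $O(|\mathcal A|\cdot|N|)$ steps. Steps 1 and 3 fit within the same bound. $\square$
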